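# A SHORT PROOF OF THE EXISTENCE OF A VIRTUAL EXCHANGE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jofré, Rockafellar and Wets showed that an exchange economy with smooth, concave, nonsatiated utilities has a virtual equilibrium with utility scaling, provided that each agent can survive without trading and the agents together can survive with some of every good to spare. A short proof of this theorem is given from Brouwer's fixed-point theorem. It uses a variational inequality whose only unknown is the allocation. Prices and multipliers are read off from a solution by formulas, and they furnish an exact classical equilibrium for endowments raised by less than a prescribed amount. The convergence theorem for the original penalty scheme is also proved directly.

**Keywords:** variational inequalities, exchange equilibrium, virtual equilibrium, utility scaling, Brouwer's theorem

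## 1. INTRODUCTION

A model of exchange asks for prices at which the choices that agents make separately can all be met from the goods on hand. In the basic theorem of Arrow and Debreu [1], such prices exist when each agent owns more of every good than survival requires. If agents may lack some goods entirely, equilibrium can fail to exist. Debreu [3] responded with the notion of quasi-equilibrium, in which some agents merely minimize their expenditure.

Jofré, Rockafellar and Wets [9] sharpened this notion. Their *virtual equilibrium* has at least one agent who maximizes utility, and it is a limit of classical equilibria for slightly larger endowments. It also comes with *utility scaling*, meaning that the maximizing agents have Lagrange multipliers for their budgets. Their existence proof sets up a variational inequality in prices, allocations and multipliers. The multipliers are truncated, the truncation is identified with a penalty by subgradient calculus, the penalty is estimated, and a limit is taken by epi-convergence. Their later paper [10], which covers production, likewise relies on truncation and on estimates drawn from the data.

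Another route is to enlarge the endowments, apply the Arrow–Debreu theorem, attach multipliers by the Kuhn–Tucker theorem, and pass to a limit. That argument is brief only as long as those theorems are quoted. Written out, it needs the continuity of budget sets, the maximum theorem, Kakutani's theorem and a multiplier rule. Geanakoplos [6] showed how to use Brouwer's theorem in place of Kakutani's, by letting agents improve their positions rather than optimize. His map acts on prices, and budget multipliers would still have to be supplied afterward. The short proofs in [7] and [12] start from an excess demand mapping whose regularity is already assumed.

The purpose here is to prove the theorem of [9], with the same hypotheses and the same conclusion, without this apparatus. We take the price vector to be proportional to the *shortage*, the positive part of total consumption minus total endowment. Each agent weighs utility against cost according to how much that agent is overspending. The survival assumption rules out zero weight on utility, and nonsatiation rules out zero weight on cost. The ratio of the weights then gives the multiplier, and sharing out the shortage among the endowments gives an exact equilibrium. No demand mapping, multiplier rule or bound on utilities is needed. The existence proof consists of Theorems 2 and 3 below.

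Several ingredients have precedents. From [9] come the model, the idea of absorbing overspending into the endowments, and the sorting of agents in the limit by whether their multipliers stay bounded. The truncation of consumption goes back to [1], and slack in the budgets is a familiar device, used for example by Bergstrom [2]. Dubey and Geanakoplos [5] dispense with a price player by letting bids at trading posts determine prices. Reading multipliers off constraint violations is the principle behind McShane's penalty proof of the multiplier rule [11]. The positive part of excess demand appears as a slack vector in Deride's relaxation of the equilibrium problem [4]. What we have not seen elsewhere is the mapping (5) and the argument it permits.

Theorem 4, which is not needed for existence, recovers the convergence theorem for the particular scheme of [9]. As in that paper, numerical methods for the individual variational inequalities are not addressed.

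## 2. EQUILIBRIUM MODEL

There are $l$ goods and a set $\mathcal A$ of $N\ge1$ agents. Agent $a$ has an endowment $e_a\in\mathbb R^l_+$, a survival set $X_a\subset\mathbb R^l_+$ and a utility function $u_a:X_a\to\mathbb R$. An *allocation* is a family $x=\{x_a\}_{a\in\mathcal A}$ with $x_a\in X_a$. Prices lie in
$$P=\{\,p\in\mathbb R^l_+\mid \mathbf 1\cdot p=1\,\},\qquad \mathbf 1=(1,\dots,1).$$
Vector inequalities, strict ones included, hold in every component. We write $|\cdot|$ for the Euclidean norm and $[t]_+=\max\{0,t\}$, applied componentwise to vectors.

**Ongoing Assumptions** (survival sets and utilities)**.** *For every agent $a$:*

(A1) *$X_a$ is a closed convex set having interior points.*

(A2) *$u_a$ is a concave function of class $C^1$ on $X_a$.*

(A3) *No point of $X_a$ maximizes $u_a$.*

In (A2) it is meant that $u_a$ is continuous on $X_a$ and that its gradient on the interior extends continuously to $X_a$. Concavity gives
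$$u_a(y)-u_a(x_a)\le\nabla u_a(x_a)\cdot(y-x_a)\quad\text{for all }x_a,y\in X_a,\tag{1}$$
first for interior points $x_a$ and then for all $x_a$ by continuity.

**Definition 1** (equilibrium with utility scaling)**.** *For $p\in P$ and an allocation $x$, consider the condition*

(a) *$\sum_a x_a\le\sum_a e_a$, and $p\cdot x_a=p\cdot e_a$ for every $a$.*

*Call agent $a$* optimizing *if, for some* utility scale factor *$\lambda_a\in[0,\infty)$,*

(b⁺) *$u_a(y)-u_a(x_a)\le\lambda_a\,p\cdot(y-x_a)$ for all $y\in X_a$,*

*and* barely surviving *if*

(b⁻) *$0\le p\cdot(y-x_a)$ for all $y\in X_a$.*

*The pair $(p,x)$ is a* classical *equilibrium with utility scaling if* (a) *holds and all agents are optimizing. It is a* two-tier *equilibrium with utility scaling if* (a) *holds and each agent is optimizing or barely surviving.*

These are the conditions of [9], regrouped. Indeed, (a) gives $p\cdot\sum_a(e_a-x_a)=0$, so supply equals demand for each good with a positive price. Condition (b⁺) says that $x_a$ maximizes $u_a(y)-\lambda_a p\cdot(y-e_a)$ over $X_a$. Together with (a), it implies that $x_a$ maximizes $u_a$ subject to the budget constraint $p\cdot y\le p\cdot e_a$. The definition in [9] formally allows a slack budget when $\lambda_a=0$, but (A3) excludes $\lambda_a=0$.

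**Definition 2** (virtual equilibrium)**.** *A* virtual equilibrium with utility scaling *is a two-tier equilibrium $(\bar p,\bar x)$ with utility scaling that has two further properties. First, some agent is optimizing. Second, $(\bar p,\bar x)$ is the limit of classical equilibria $(p^\nu,x^\nu)$ with utility scaling for the same $X_a$ and $u_a$ and for endowments $e_a^\nu\ge e_a$ with $e_a^\nu\to e_a$.*

**Theorem 1** (existence; [9, Theorem 1])**.** *In addition to* (A1)–(A3), *suppose that*

(S1) *each agent $a$ has some $\hat x_a\in X_a$ with $\hat x_a\le e_a$,*

(S2) *some allocation $\tilde x$ has $\sum_a\tilde x_a<\sum_a e_a$.*

*Then a virtual equilibrium with utility scaling exists.*

The proof will be completed in Section 4.

## 3. VARIATIONAL REPRESENTATION

For $C\subset\mathbb R^n$ and $F:C\to\mathbb R^n$, the variational inequality $\mathrm{VI}(C,F)$ asks for $v\in C$ such that $F(v)\cdot(v'-v)\ge0$ for all $v'\in C$. We rely on one outside result [8, Lemma 3.1]: *a solution exists if $C$ is nonempty, compact and convex and $F$ is continuous.* This is Brouwer's theorem applied to the map sending $v$ to the point of $C$ nearest to $v-F(v)$. When $C$ is a product, the inequality holds in each factor separately.

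For a vector $b>\sum_a e_a$, let
$$X_a^b=\{\,y\in X_a\mid y\le b\,\},\qquad X^b=\prod\nolimits_a X_a^b.\tag{2}$$
These sets are compact and convex, and under (S1) we have $\hat x_a\in X_a^b$. In this section we take $b=\sum_a e_a+\mathbf 1$.

To an allocation $x$ we attach its excess demand, its shortage, and the overspending of each agent when the shortage is used as a price vector:
$$z=\sum\nolimits_a(x_a-e_a),\qquad q=[z]_+,\qquad w_a=q\cdot(x_a-e_a).\tag{3}$$
These are continuous functions of $x$, and they satisfy
$$\sum\nolimits_a w_a=q\cdot z=|q|^2.\tag{4}$$
Given $\varepsilon\in(0,1]$, put $\delta=\varepsilon^2/N$ and define the continuous mapping $F^\varepsilon=\{F_a^\varepsilon\}_{a\in\mathcal A}$ on $X^b$ by
$$F_a^\varepsilon(x)=[w_a]_+\,q-[\delta-w_a]_+\,\nabla u_a(x_a).\tag{5}$$
Thus an agent with $w_a\le0$ attends only to utility, and an agent with $w_a\ge\delta$ attends only to cost.

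**Theorem 2** (classical equilibrium for nearby endowments)**.** *Assume* (A1)–(A3) *and* (S1), *and let $0<\varepsilon\le1$. Then $\mathrm{VI}(X^b,F^\varepsilon)$ has a solution. Every solution $x$ has $0<w_a<\delta$ for all $a$, and $0<|q|<\varepsilon$. With*
$$p=\frac{q}{\mathbf 1\cdot q},\qquad \lambda_a=\frac{(\mathbf 1\cdot q)\,w_a}{\delta-w_a},\qquad e_a^\varepsilon=e_a+\frac{w_a}{|q|^2}\,q,\tag{6}$$
*the pair $(p,x)$ is a classical equilibrium with utility scale factors $\lambda_a$ for the endowments $e_a^\varepsilon$. Moreover $e_a^\varepsilon\ge e_a$ and $\sum_a|e_a^\varepsilon-e_a|<\varepsilon$.*

**Proof.** A solution exists by the result just quoted. Any solution $x$ satisfies, for each $a$,
$$F_a^\varepsilon(x)\cdot(y-x_a)\ge0\quad\text{for all }y\in X_a^b.\tag{7}$$

Suppose $w_a\ge\delta$. Then $F_a^\varepsilon(x)=w_aq$, and (7) with $y=\hat x_a$ gives $q\cdot x_a\le q\cdot\hat x_a\le q\cdot e_a$. This says $w_a\le0$, a contradiction. Hence $w_a<\delta$ for all $a$, and (4) gives $|q|<\varepsilon\le1$.

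Consumption vectors are nonnegative, so $x_a\le\sum_c x_c\le\sum_c e_c+q<b$. For any $y\in X_a$, the point $x_a+t(y-x_a)$ therefore lies in $X_a^b$ for small $t>0$. It follows that (7) holds for all $y\in X_a$. Combining this with (1), we get
$$(\delta-w_a)\,[u_a(y)-u_a(x_a)]\le[w_a]_+\,q\cdot(y-x_a)\quad\text{for all }y\in X_a.\tag{8}$$
If $w_a\le0$, then (8) makes $x_a$ a maximizer of $u_a$, contrary to (A3). Hence $w_a>0$. In particular $q\ne0$, the formulas (6) make sense, and (8) is condition (b⁺).

Finally, (3) and (4) give
$$q\cdot e_a^\varepsilon=q\cdot e_a+w_a=q\cdot x_a,\qquad \sum\nolimits_a e_a^\varepsilon=\sum\nolimits_a e_a+q\ge\sum\nolimits_a x_a,$$
which is (a) for the new endowments. The increments $e_a^\varepsilon-e_a$ are positive multiples of $q$ that add up to $q$. They are therefore nonnegative, and their norms add up to $|q|<\varepsilon$. □

## 4. ITERATIVE SCHEME

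The scheme is to solve $\mathrm{VI}(X^b,F^\varepsilon)$ for a sequence of values of $\varepsilon$ tending to $0$. The passage to the limit does not depend on how the nearby equilibria were produced, so we state it in general.

**Theorem 3** (limits of nearby equilibria)**.** *Assume* (A1)–(A3) *and* (S2). *Let $(p^\nu,x^\nu)$ be classical equilibria with utility scaling for endowments $e_a^\nu\ge e_a$ with $e_a^\nu\to e_a$. Then the sequence is bounded, and each of its cluster points is a virtual equilibrium with utility scaling. If there is just one such equilibrium, the whole sequence converges to it.*

**Proof.** The sequence is bounded because $p^\nu\in P$ and $0\le x_a^\nu\le\sum_c e_c^\nu$. Given a cluster point $(\bar p,\bar x)$, pass to a subsequence that converges to it and along which the scale factors satisfy $\lambda_a^\nu\to\bar\lambda_a\in[0,\infty]$ for all $a$. Then $\bar p\in P$, $\bar x_a\in X_a$, and (a) holds in the limit. Fix $y\in X_a$ and let $\nu\to\infty$ in
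$$u_a(y)-u_a(x_a^\nu)\le\lambda_a^\nu\,p^\nu\cdot(y-x_a^\nu),$$
dividing first by $\lambda_a^\nu$ if $\bar\lambda_a=\infty$. Since $u_a(x_a^\nu)\to u_a(\bar x_a)$, we obtain (b⁺) when $\bar\lambda_a<\infty$ and (b⁻) when $\bar\lambda_a=\infty$.

If (b⁻) held for every agent, then (a) and (S2) would give
$$\bar p\cdot\sum\nolimits_a e_a=\bar p\cdot\sum\nolimits_a\bar x_a\le\bar p\cdot\sum\nolimits_a\tilde x_a<\bar p\cdot\sum\nolimits_a e_a,$$
which is impossible. So some agent is optimizing, and the subsequence provides the approximation required in Definition 2. The last assertion holds because a bounded sequence with only one cluster point converges. □

**Proof of Theorem 1.** Apply Theorem 3 to the equilibria that Theorem 2 provides for $\varepsilon=1/\nu$. □

It remains to recover what [9, Theorem 3] asserts about the scheme used in that paper. There $b>\sum_a e_a$ is arbitrary, and for $r>0$ one solves $\mathrm{VI}(C_r,G)$ with
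$$C_r=P\times X^b\times[0,r]^{\mathcal A},\qquad G(p,x,\lambda)=\big(-z;\ \{\lambda_ap-\nabla u_a(x_a)\}_a;\ \{p\cdot(e_a-x_a)\}_a\big),$$
where $z$ is as in (3). Under (S1), put
$$\beta=\min_j\Big(b_j-\sum\nolimits_a e_{aj}\Big)>0,\qquad M=\max_a\,\max_{y\in X_a^b}\,[u_a(y)-u_a(\hat x_a)].$$
The bound $M/r$ and the adjusted endowments below are those of [9]. We derive them straight from the variational inequality, without the penalty interpretation.

**Theorem 4** (convergence of the original scheme)**.** *Assume* (A1)–(A3), (S1) *and* (S2). *The problem $\mathrm{VI}(C_r,G)$ has a solution for every $r>0$. If $r>NM/\beta$, each solution $(p,x,\lambda)$ is a classical equilibrium with utility scale factors $\lambda_a$ for the endowments $e_a+s_a\mathbf 1$, where*
$$s_a=p\cdot(x_a-e_a)\in[0,M/r].$$
*Consequently, the conclusions of Theorem 3 hold for any sequence $(p^\nu,x^\nu)$ obtained from solutions with $r=r^\nu\to\infty$.*

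**Proof.** Solutions exist because $C_r$ is nonempty, compact and convex and $G$ is continuous. Test the price component at the vertices of $P$, and use (1) in the allocation components. The three parts of the variational inequality then give
$$\begin{aligned}
&z\le(p\cdot z)\mathbf 1=\Big(\sum\nolimits_a s_a\Big)\mathbf 1,\\
&u_a(y)-u_a(x_a)\le\lambda_a\,p\cdot(y-x_a)&&\text{for all }y\in X_a^b,\\
&ts_a\le\lambda_as_a&&\text{for all }t\in[0,r].
\end{aligned}\tag{9}$$
Taking $t=r$ and $y=\hat x_a$, we find
$$rs_a\le\lambda_as_a\le\lambda_a\,p\cdot(x_a-\hat x_a)\le u_a(x_a)-u_a(\hat x_a)\le M.$$
Thus $s_a\le M/r$. For $r>NM/\beta$ this gives $z<\beta\mathbf 1$, and hence $x_a\le\sum_c e_c+z<b$. As in the proof of Theorem 2, the variational inequality for $x_a$ then extends from $X_a^b$ to $X_a$, and (1) turns it into (b⁺). By (A3) we have $\lambda_a>0$, so $t=0$ in (9) gives $s_a\ge0$. The first line of (9) and the identity $p\cdot(e_a+s_a\mathbf 1)=p\cdot x_a$ are condition (a) for the new endowments. These endowments tend to $e_a$ as $r\to\infty$, so Theorem 3 applies once finitely many terms are discarded. □

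## 5. EXAMPLE

The following economy is Example 2 of [9], where it is shown to have no classical equilibrium. It displays both kinds of limit in Theorem 3. It also shows that the bound $|q|<\varepsilon$ in Theorem 2 can be asymptotically attained.

**Example 1** (a nonclassical limit)**.** *Take two goods and two agents, with $X_1=X_2=\mathbb R^2_+$ and*
$$e_1=(1,1),\quad u_1(x_1)=x_{11},\qquad e_2=(0,1),\quad u_2(x_2)=x_{21}+x_{22}.$$
*With $\delta=\varepsilon^2/2$, let $q_2>0$ and $q_1>\sqrt{q_2}$ be determined by*
$$q_2(1+q_2)^2=\delta,\qquad (q_1^2-q_2)(1+q_1)=\delta.$$
*Then $x_1=(1+q_1,0)$ and $x_2=(0,2+q_2)$ solve $\mathrm{VI}(X^b,F^\varepsilon)$. As $\varepsilon\to0$, we have $|q|/\varepsilon\to1$, and the equilibria of Theorem 2 converge to*
$$\bar p=(1,0),\qquad\bar x_1=(1,0),\qquad\bar x_2=(0,2),$$
*with $\lambda_1\to1$ and $\lambda_2\to\infty$.*

**Detail.** The shortage of this allocation is $q=(q_1,q_2)$, so $w_1=q_1^2-q_2$ and $w_2=q_2(1+q_2)$. Both are positive, and the defining equations read $\delta-w_a=q_aw_a$ for $a=1,2$. Hence $|q|^2=w_1+w_2<2\delta\le1$. This places $x$ in $X^b$ and gives $q_1>\sqrt{q_2}>q_2$. From (5),
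$$F_1^\varepsilon(x)=(0,\,w_1q_2),\qquad F_2^\varepsilon(x)=(w_2(q_1-q_2),\,0).$$
Each $F_a^\varepsilon(x)$ is nonnegative and orthogonal to $x_a$, so (7) holds.

As $\varepsilon\to0$ we have $q\to0$. Then $w_a/\delta=1/(1+q_a)\to1$, and so $|q|/\varepsilon\to1$. Also $q_2/q_1<\sqrt{q_2}\to0$, so $p\to(1,0)$. Formula (6) gives $\lambda_a=1/p_a$, from which the limits of the scale factors follow. In the limit, agent 1 is optimizing and agent 2 is barely surviving. □
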